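# The Hidden Convexity of Approximate Reflection Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering, source separation and tensor decomposition all look for a basis hidden in a function. Guarantees for this task usually require the function to be a sum of one-dimensional terms, to be well conditioned, and to be observed with little noise. We use only the fact that reflecting along a basis vector leaves the function unchanged. For a polynomial $F$ of degree at most $r$ in $d$ variables, let $\Delta(u)$ be the distance between $F$ and its reflection along $u$.

We prove that, for every $F$, the contrast $\Delta$ agrees with the minimum of polynomially many Euclidean seminorms, up to a factor depending only on $r$ and any prescribed additive precision. The seminorms can be computed in polynomial time. The symmetries need not be exact or isolated. This gives a constant-factor approximation algorithm for the best reflection symmetry of an arbitrary polynomial. It also gives an algorithmic Davis–Kahan theorem, with no gap assumption and no loss in the dimension, for every polynomial in the squares of hidden coordinates.

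**keywords:** basis recovery, reflection symmetry, tensor decomposition, sum of squares

## 1 Introduction

Many problems in data analysis reduce to finding an orthonormal basis $z_1,\dots,z_d$ from a function built out of the data. Voss, Belkin and Rademacher [17] showed that the second step of multiway spectral clustering is such a problem. For ideal clusters their contrast function has the form $\sum_i g_i(z_i\cdot x)$, and its local maxima on the sphere are the vectors $\pm z_i$. Two properties explain this.

1. *Symmetry:* The function depends only on the squares $(z_i\cdot x)^2$, so it descends to a hidden simplex.
2. *Convexity:* On that simplex it is a sum of strictly convex functions of one variable.

The second property is lost when the hidden coordinates interact, as they do for dependent sources. The first survives, but on real data it holds only approximately. This leaves a basic question: can a hidden basis be found efficiently from approximate symmetry alone, and as stably as the eigenvectors of a matrix?

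We answer it for polynomials of any fixed degree. Let $R_u$ be the reflection along a unit vector $u$, and put $\Delta(u)=\|F-F\circ R_u\|$. This contrast is not convex. It may have isolated near-zeros and continuous families of them at many scales at once. Our main result (Theorem 4) is that it always has a hidden convex structure:
$$\Delta(u)\asymp\min_{v\in\mathcal V}\nu_v(u)\qquad\text{for all unit vectors }u.$$
Here $\mathcal V$ is a list computable in polynomial time, each $\nu_v^2$ is an explicit positive semidefinite quadratic form, and the implied constants do not depend on the dimension. Minimizing $\Delta$ within a constant factor, on any subspace, thus reduces to ordinary eigenvalue problems. We know of no earlier dimension-free guarantee for this problem beyond a single quadratic form.

The closest algorithmic work concerns sums of one-dimensional terms. Anandkumar et al. [1] analyze the tensor power method under inverse polynomial noise. Belkin, Rademacher and Voss [3] prove a nonlinear Davis–Kahan theorem under a convexity assumption, with bounds polynomial in the dimension. They work with a noisy gradient oracle and allow non-polynomial functions, so their setting is incomparable with ours. Ma, Shi and Steurer [12], building on [2], decompose orthogonal tensors under constant noise in spectral norm. We use their Gaussian rounding technique.

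For interacting coordinates, Mesters and Zwiernik [13] identify the basis of a sign-symmetric tensor when its partial traces are distinct. Ribot, Seigal and Zwiernik [15] prove identifiability in a larger model and estimate the basis by least squares over the orthogonal group. Continuous symmetries of a polynomial can be found by linear algebra [10]. In three dimensions, a contrast like $\Delta$ is used as a shape descriptor [11].

Our proof borrows three further ideas: the rank bound for sets with few angles [8], the passage from an almost invariant operator to its square root [6, 14], and the round-or-cut use of the ellipsoid method [5].

Section 2 states the results. Section 3 assigns a polynomial "eigenvalue" to each direction and proves an identity relating two such eigenvalues. Section 4 turns this identity into dimension-free estimates. Section 5 gives the algorithm and proves the main theorem. Section 6 contains the deferred proofs on basis recovery.

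## 2 Basis Recovery and Reflection Symmetry

*Notation and conventions.* Fix $r\ge2$ and let $d\ge2$. The letters $C,c$ denote positive constants depending only on $r$, which may change from line to line. We write $\ell_u(x)=u\cdot x$ and $R_u=I-2uu^T$, and $\partial_u$ is the derivative in direction $u$.

Let $\mathcal F_j$ be the space of real polynomials on $\mathbb R^d$ of degree at most $j$, with the Fischer norm
$$\Big\|\sum_\alpha c_\alpha x^\alpha\Big\|^2=\sum_\alpha\alpha!\,c_\alpha^2 .$$
On forms of degree $j$, this is $\sqrt{j!}$ times the Frobenius norm of the associated symmetric tensor. For operators, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm.

Algorithms receive the coefficients of $F$ and use real arithmetic, Gaussian samples and symmetric eigendecompositions. The exponents in "polynomial time" depend on $r$.

### 2.1 The Reflection Contrast

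**Definition 1.** For $F\in\mathcal F_r$ and a unit vector $u$, put $\delta_u=F-F\circ R_u$. The *defect* of $u$ is $\Delta(u)=\|\delta_u\|$. We call $u$ an *$\varepsilon$-mirror* if $\Delta(u)\le\varepsilon$, and a *mirror* if $\Delta(u)=0$.

**Example 2 (Symmetric matrices).** If $F(x)=\frac12x^TMx$, then $\Delta(u)=2|Mu-(u^TMu)u|$. The mirrors are the eigenvectors of $M$. Moreover, $\Delta(u)$ is within a constant factor of $\min_\lambda|(M-\lambda)u|$, where $\lambda$ runs over the eigenvalues.

To extend this example, we need a substitute for the Rayleigh quotient.

**Construction 3.** For a unit vector $u$, define division by $\ell_u$ as
$$Q_uf(x)=\frac{f(x)-f(x-(u\cdot x)u)}{u\cdot x}.$$
The *eigenvalue* of $u$ is the polynomial $\lambda_u=Q_u\partial_uF\in\mathcal F_{r-2}$. For $b\in\mathcal F_{r-2}$ and a unit vector $v$, set
$$G_bu=\partial_uF-\ell_ub,\qquad \nu_v(u)^2=\|G_{\lambda_v}u\|^2+\Delta(v)^2|u|^2 .$$
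The map $G_b$ is linear in $u$, so $\nu_v^2$ is a positive semidefinite quadratic form.

A mirror satisfies $\partial_uF=\ell_u\lambda_u$. In the language of Darboux theory, $\lambda_u$ is then the cofactor of the invariant hyperplane $u^\perp$ of the field $\nabla F$.

**Theorem 4.** *Let $F\in\mathcal F_r$ be arbitrary, and let $0<\eta\le\|F\|$ and $0<\zeta<1$. A randomized algorithm, running in time polynomial in $d$, $\log(4\|F\|/\eta)$ and $\log(1/\zeta)$, returns a set $\mathcal V$ of at most $d^{C}\log(4\|F\|/\eta)$ unit vectors. With probability at least $1-\zeta$,*
$$c\,\Delta(u)\le\min_{v\in\mathcal V}\nu_v(u)\le C\big(\Delta(u)+\eta\big)\qquad\text{for all unit vectors }u. \tag{1}$$

The remaining results of this section hold on the event (1) and are proved in Section 6. A *tight frame* is a finite family of unit vectors $u_j$ and weights $w_j\ge0$ with $\sum_jw_ju_ju_j^T=I$.

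**Corollary 5.** *For every $F\in\mathcal F_r$, the following can be found in polynomial time.*

1. *Given a nonzero subspace $W$, a unit vector $u\in W$ with $\Delta(u)\le C\big(\min_{z\in W,\,|z|=1}\Delta(z)+\eta\big)$.*
2. *A tight frame with $\sum_jw_j\Delta(u_j)^2\le C(\mathrm{OPT}+d\eta^2)$, where $\mathrm{OPT}$ is the infimum of this sum over all tight frames, orthonormal bases included.*

### 2.2 Recovering a Hidden Basis

An orthonormal basis consists of mirrors of $F^\circ$ exactly when
$$F^\circ(x)=\Phi\big((z_1\cdot x)^2,\dots,(z_d\cdot x)^2\big)$$
for some polynomial $\Phi$. We assume nothing about $\Phi$. It costs nothing to let the basis span only a known subspace.

**Theorem 6.** *Let $z_1,\dots,z_m$ be an unknown orthonormal basis of a known subspace $W$. Suppose that these vectors are mirrors of $F^\circ\in\mathcal F_r$, and put $\lambda_i=\partial_{z_i}F^\circ/\ell_{z_i}$. Let $F\in\mathcal F_r$ satisfy*
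$$\|\partial_u(F-F^\circ)\|\le\varepsilon\qquad\text{for all unit }u\in W. \tag{2}$$
*Apply Theorem 4 to $F$ with $\eta\le\varepsilon$. For each $v\in\mathcal V$ take a minimizer of $\nu_v$ on the unit sphere of $W$, and call the resulting list $\mathcal U$.*

1. *For each $i$ there is a $C\varepsilon$-mirror $u\in\mathcal U$ of $F$ with*
$$\|\lambda_u-\lambda_i\|\le C\varepsilon,\qquad\sum_j\|\lambda_j-\lambda_i\|^2(u\cdot z_j)^2\le C\varepsilon^2. \tag{3}$$
2. *Suppose also that $\|F^\circ-F^\circ\circ R_u\|\ge\mu\min_{i,\pm}|u\pm z_i|$ for all unit $u\in W$, and that $\varepsilon\le c\mu$. Then a greedy pass through $\mathcal U$ returns the basis, up to signs and order, with error at most $C\varepsilon/\mu$ in each vector.*

For quadratic forms, (3) gives the bounds of Weyl and of Davis and Kahan [7] up to constants. For forms of degree $r$ and $W=\mathbb R^d$, condition (2) bounds the spectral norm of the $d\times d^{r-1}$ flattening of the error tensor.

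Part 1 holds at every noise level, even when eigenvalues coincide. If $\gamma_i=\min_{j\ne i}\|\lambda_j-\lambda_i\|$ is positive, it gives $\sin\angle(u,z_i)\le C\varepsilon/\gamma_i$. This is the true sensitivity of $z_i$, because rotating $F^\circ$ by an angle $\theta$ in the plane of $z_i,z_j$ changes it by at most $C\theta\|\lambda_i-\lambda_j\|$. The hypothesis of part 2 is a quantitative way of saying that $F^\circ$ has no other mirrors in $W$.

**Example 7 (Dependent sources).** Let $Y=\sum_iS_iz_i$, where $S$ has finite moments of order $r$ and its law is invariant under sign changes. The dependence among the $S_i$ is otherwise arbitrary. Theorem 6 applies to $F^\circ(x)=\sum_{j\le r}\mathbb E(x\cdot Y)^j$, and $F-F^\circ$ may include both sampling error and model error. Here $\lambda_i=\lambda_j$ only if the moments up to order $r$ are invariant under all rotations of the plane of $z_i,z_j$. In that case these moments cannot determine $z_i$.

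Polynomial basis encoding functions in the sense of [17] are covered as well, with no parity or convexity assumption.

**Corollary 8.** *Let $F^\circ(x)=\sum_{i=1}^dg_i(z_i\cdot x)$, where the $z_i$ are orthonormal and the $g_i$ are polynomials of degree at most $r$. Put $\gamma=\min_{i\ne j}\|g_i''(\ell_{z_i})-g_j''(\ell_{z_j})\|$. Given $F\in\mathcal F_r$ satisfying (2) on $\mathbb R^d$ with $0<\varepsilon\le c\gamma$, the basis can be recovered in polynomial time, up to signs and order, with error $C\varepsilon/\gamma$ in each vector.*

For example, the ideal spectral embedding of [17], with cluster proportions $w_i$ and contrast $t^4$, gives $F^\circ=\sum_iw_i^{-1}\ell_{z_i}^4$. Then $\gamma\ge1$, whatever the number and sizes of the clusters.

These results have two limitations. The exponent of $d$ in the running time is large, and we make no claim of practicality. Also, without the hypothesis of Theorem 6(2), we return a list or a tight frame. We do not show how to round these to an orthonormal basis with constant loss.

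## 3 The Eigenvalue Embedding

The map $u\mapsto\lambda_u$ plays the role of a spectral embedding: it collapses each continuous family of mirrors to a point.

Throughout this section $u,v$ are unit vectors, $t=u\cdot v=\cos\theta$, and
$$\Omega=\ell_v\partial_u-\ell_u\partial_v .$$
Call an operator *universal* if it is a noncommutative polynomial in $t,\ell_u,\ell_v,\partial_u,\partial_v$ whose expression depends only on $r$. By Fact 16, its norm on $\mathcal F_r$ is at most $C$. Taylor's formula shows that reflection and division are universal on $\mathcal F_r$:
$$f\circ R_u=\sum_{j=0}^r\frac{(-2)^j}{j!}\ell_u^j\partial_u^jf,\qquad Q_uf=\sum_{j=1}^r\frac{(-1)^{j-1}}{j!}\ell_u^{j-1}\partial_u^jf .$$
Thus $\delta_u$ and $\lambda_u$ are polynomials in $u$ of degree at most $2r$. They are $C\|F\|$-Lipschitz on the sphere. Note also that $Q_u(\ell_uf)=f$.

**Lemma 9.** *For every $b\in\mathcal F_{r-2}$:*

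1. $\|G_bu\|\le C(\Delta(u)+\|\lambda_u-b\|)$ *and* $\|\lambda_u-b\|\le C\|G_bu\|$.
2. $|\Delta(u)-\Delta(v)|\le\pi\|\Omega F\|\le C(\|G_bu\|+\|G_bv\|)$.

*Proof.* The operator $1-\ell_uQ_u$ is composition with the projection onto $u^\perp$. On that hyperplane, $\partial_u\delta_u=2\partial_uF$. Hence
$$\partial_uF-\ell_u\lambda_u=\tfrac12(1-\ell_uQ_u)\partial_u\delta_u. \tag{4}$$
This gives the first bound in part 1. The second follows from $Q_uG_bu=\lambda_u-b$.

The right inequality in part 2 follows from $\Omega F=\ell_vG_bu-\ell_uG_bv$. The left one is trivial for $u=\pm v$. Otherwise, replacing $u$ by $-u$ if needed, assume $0<\theta\le\pi/2$. Put $J=(uv^T-vu^T)/\sin\theta$ and $\phi(\alpha)=F\circ e^{\alpha J}$. Then
$$R_uR_v=e^{2\theta J},\qquad\Omega F=\sin\theta\;\phi'(0). \tag{5}$$
Rotations are isometries, so $\|\phi'(\alpha)\|$ is constant. Therefore
$$\|F\circ R_u-F\circ R_v\|=\|\phi(2\theta)-\phi(0)\|\le\frac{2\theta}{\sin\theta}\|\Omega F\|\le\pi\|\Omega F\|.\qquad\square$$

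Taking $b=\lambda_v$ proves the left inequality of (1), for every unit vector $v$.

Two mirrors generate a rotation that preserves $F$. Since $F$ has bounded degree, either this rotation has bounded order, or all rotations of its plane preserve $F$. The next lemma expresses this dichotomy as a polynomial identity.

**Lemma 10.** *There are a polynomial $p$ depending only on $r$, with $p(1)=1$, and universal operators $U_1,U_2$ such that, for all $F\in\mathcal F_r$ and all unit $u,v$,*
$$p(u\cdot v)\,(\lambda_u-\lambda_v)=U_1\delta_u+U_2\delta_v. \tag{6}$$

*Proof.* Write $f\equiv g$ if $f-g$ is a sum of universal operators applied to $\delta_u$ and $\delta_v$. Equation (5) holds for all $0<\theta<\pi$.

The function $\psi(\alpha)=\phi(\alpha)-\phi(-\alpha)$ is an odd trigonometric polynomial of degree at most $r$. So $\psi(\alpha)=\sin\alpha\,P(\cos\alpha)$, where $\deg P<r$ and $P(1)=2\phi'(0)$. Interpolate $P(1)$ from the nodes $\cos2j\theta$, $1\le j\le r$. With the notation $[a]=\sin(a\theta)/\sin\theta$, this gives
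$$\Omega F=\sum_{j=1}^r\frac{\psi(2j\theta)}{2[2j]}\prod_{\substack{1\le l\le r\\ l\ne j}}\frac{[l]^2}{[l+j][l-j]}$$
for all but finitely many $\theta$.

Each $[a]$ is a polynomial in $t$ whose value at $t=1$ is $a$. Hence $p(t)=\prod_{a=1}^{2r}([a]/a)^3$ satisfies $p(1)=1$ and clears every denominator. After multiplication by $p(t)$, the identity holds for all $u,v$ by continuity.

By telescoping,
$$\psi(2j\theta)=F\circ(R_uR_v)^j-F\circ(R_vR_u)^j\equiv0 .$$
Thus $p(t)\Omega F\equiv0$. On the other hand, (4) gives $\Omega F\equiv\ell_u\ell_v(\lambda_u-\lambda_v)$. Applying $Q_vQ_u$ proves (6). $\square$

## 4 An Almost Commuting Kernel

By (6), approximate mirrors with distant eigenvalues have small $p(u\cdot v)$. This pointwise information is too weak for us, since exponentially many vectors can be pairwise nearly orthogonal. We instead read (6) as a bound on a commutator in trace norm. The algorithm needs this bound for pseudo-expectations as well as for measures.

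### 4.1 The Commutator Estimate

Fix an integer $D=D(r)\ge\deg p+4r$. We also require $D$ to exceed the degrees of the factors in the proof of Lemma 11, which depend only on $r$.

Let $\mathcal P_j$ be the space of polynomial functions of $u$ of degree at most $j$ on the unit sphere. A *pseudo-expectation* is a linear functional $\Lambda$ on $\mathcal P_{4D}$ with $\Lambda[1]=1$ and $\Lambda[h^2]\ge0$ for all $h\in\mathcal P_{2D}$. For a vector-valued polynomial $f$ of degree at most $2D$, put $\|f\|_\Lambda^2=\Lambda[|f|^2]$.

Within this degree range, the seminorm has three elementary properties.

- A fixed linear map increases it by at most its operator norm.
- Tensoring with $u$ preserves it.
- Contracting with $u$ does not increase it, because $|f|^2-(u\cdot f)^2=\sum_{i<j}(u_if_j-u_jf_i)^2$ on the sphere.

By Fact 16, each of $\ell_u$, $\partial_u$ and $\nabla$ therefore increases the seminorm of an $\mathcal F_j$-valued polynomial by a factor of at most $\sqrt{j+1}$.

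Let $\mathcal H$ be $\mathcal P_D$ modulo null vectors, with inner product $\Lambda[fh]$. For $g\in\mathcal P_D$, define the symmetric operator $X_g$ on $\mathcal H$ by $\langle f,X_gh\rangle=\Lambda[fgh]$. Then $\|X_gh\|_\Lambda\le\|gh\|_\Lambda$, and $X_gh=gh$ whenever $gh\in\mathcal P_D$.

A kernel $k(u,v)=\sum_af_a(u)g_a(v)$ with $f_a,g_a\in\mathcal P_D$ acts on $\mathcal H$ by $h\mapsto\sum_af_a\Lambda[g_ah]$. It satisfies
$$\|k\|_1\le\|f\|_\Lambda\|g\|_\Lambda,\qquad\operatorname{tr}k=\Lambda[k(u,u)],\qquad\|k\|_2^2=(\Lambda\otimes\Lambda)[k(u,v)^2]. \tag{7}$$

From now on, $k(u,v)=p(u\cdot v)$, and $K=|k|^{1/2}$ in the operator sense. We have $\operatorname{tr}k=1$ and $(u\cdot v)^j=\langle u^{\otimes j},v^{\otimes j}\rangle$, so
$$1\le\|K\|_2^2=\|k\|_1\le C. \tag{8}$$
The range of $K$ is spanned by polynomials of degree at most $\deg p$. Thus $K$ has rank at most $N=(d+1)^{\deg p}$. We represent it by a kernel $K(u,v)$ of degree at most $\deg p$ in each variable.

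**Lemma 11.** *Suppose $\|\delta_u\|_\Lambda\le2\varepsilon$. Let $x\in\mathbb C^d$ be a standard complex Gaussian vector, and let $X=X_g$ for $g(u)=\operatorname{Re}\lambda_u(x)$. Then for every $\tau>0$,*
$$\mathbb E_x\big\|e^{i\tau X}Ke^{-i\tau X}-K\big\|_2^2\le C\sqrt{\tau\varepsilon}.$$
*The constant is unchanged if $D$ is increased.*

*Proof.* The kernel of $[X,k]$ is the real part of the left side of (6), evaluated at $x$.

The commutators of $\partial_u,\partial_v$ with $\ell_u,\ell_v$ equal $1$ or $t$. We may therefore move all derivatives in $U_1$ to the right. This writes $(U_1\delta_u)(x)$ as a fixed linear combination of terms
$$t^a\,\ell_u(x)^{j}\ell_v(x)^{j'}(\partial_v^{l'}\partial_u^{l}\delta_u)(x).$$
Such a term is the bilinear pairing of the two tensors
$$f(u)=\ell_u(x)^j\;u^{\otimes a}\otimes(\nabla^{l'}\partial_u^l\delta_u)(x),\qquad f'(v)=\ell_v(x)^{j'}\;v^{\otimes a}\otimes v^{\otimes l'} .$$
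This separation of $u$ from $v$ is the reason for evaluating at a point $x$. By Fact 16(3) and the properties of the seminorm,
$$\mathbb E_x\|f\|_\Lambda^2=\|\ell_u^j\nabla^{l'}\partial_u^l\delta_u\|_\Lambda^2\le C\varepsilon^2,\qquad\mathbb E_x\|f'\|_\Lambda^2=j'!\,.$$
The real part of the pairing is an inner product of real vectors with the same norms. The terms of $U_2\delta_v$ are handled in the same way. So (7) and Cauchy–Schwarz give
$$\mathbb E_x\|[X,k]\|_1\le C\varepsilon .$$

Put $k'=e^{i\tau X}ke^{-i\tau X}$. Differentiating in $\tau$ gives $\|k'-k\|_1\le\tau\|[X,k]\|_1$. By Fact 17 and (8),
$$\big\||k'|^{1/2}-|k|^{1/2}\big\|_2^2\le\big\||k'|-|k|\big\|_1\le C\big(\tau\|[X,k]\|_1\big)^{1/2}.$$
Take expectations and apply Jensen's inequality. $\square$

### 4.2 Counting and Matching Eigenvalues

The first consequence is that every polynomial has few approximate eigenvalues, at every scale.

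**Proposition 12.** *There is $C_0=C_0(r)$ with the following property. If $u_1,\dots,u_n$ are $\varepsilon$-mirrors and $\|\lambda_{u_a}-\lambda_{u_b}\|>C_0\varepsilon$ for all $a\ne b$, where $\varepsilon>0$, then $n\le2N$.*

*Proof.* Let $\Lambda$ be the uniform measure on these points. Increase $D$ until $\mathcal H$ contains all functions on them. In the basis of normalized indicators, $k_{ab}=p(u_a\cdot u_b)/n$ and $X$ is diagonal.

Let $Y_{ab}=\operatorname{Re}(\lambda_{u_a}-\lambda_{u_b})(x)$ for $a\ne b$. By Fact 16(3) and the Paley–Zygmund inequality, $|Y_{ab}|\ge C_0\varepsilon/2$ with probability at least $c$. On that event, the average of $|e^{i\tau Y_{ab}}-1|^2$ over $\tau\in[0,4/(C_0\varepsilon)]$ is at least $1$. Averaging Lemma 11 over this interval gives
$$\sum_{a\ne b}K_{ab}^2\le C/\sqrt{C_0}\le\tfrac12$$
when $C_0$ is large.

Row $a$ of $K$ has squared length $|k|_{aa}\ge k_{aa}=1/n$, and it lies in the range of $K$. If $\Pi$ is the orthogonal projection onto that range, then
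$$\Pi_{aa}\ge\frac{K_{aa}^2}{\sum_bK_{ab}^2}\ge1-n\sum_{b\ne a}K_{ab}^2 .$$
Summing over $a$ gives $N\ge\operatorname{tr}\Pi\ge n/2$. $\square$

The second consequence is that weighting two copies of $\Lambda$ by $K^2$ makes their eigenvalues nearly agree. Given $b\in\mathcal F_{r-2}$ and $s,\varepsilon>0$, call a pseudo-expectation *feasible* if
$$\|\delta_u\|_\Lambda\le2\varepsilon,\qquad\|h\,(\lambda_u-b)\|_\Lambda\le2s\|h\|_\Lambda\quad\text{for all }h\in\mathcal P_D. \tag{9}$$

**Lemma 13.** *Every feasible $\Lambda$ satisfies*
$$(\Lambda\otimes\Lambda)\big[K(u,v)^2\|\lambda_u-\lambda_v\|^2\big]\le Cs^2(\varepsilon/s)^{2/7}.$$

*Proof.* Put $g=\lambda_u-b$. Subtracting a scalar from $X$ does not affect Lemma 11, so take $X=X_{\operatorname{Re}g(x)}$. By (7) and Fact 16(3), the left side is at most $2\,\mathbb E_x\|[X,K]\|_2^2$.

Let $h$ be a unit vector in the range of $K$. Using Fact 16, and then (9) twice,
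$$\mathbb E_x\|X^2h\|_\Lambda^2\le\mathbb E_x\Lambda\big[h^2|g(x)|^4\big]=\|hg^2\|_\Lambda^2\le C\|h\,g\otimes g\|_\Lambda^2\le Cs^4 .$$
With (8), this gives $\mathbb E_x\|X^2K\|_2^2\le Cs^4$.

Now work in an eigenbasis of $X$. The inequalities $|e^{iy}-1|^2\ge y^2-y^4/12$ and $(y-y')^4\le8(y^4+y'^4)$ give
$$\tau^2\|[X,K]\|_2^2\le\|e^{i\tau X}Ke^{-i\tau X}-K\|_2^2+\tfrac43\tau^4\|X^2K\|_2^2 .$$
Hence $\mathbb E_x\|[X,K]\|_2^2\le C\tau^{-3/2}\varepsilon^{1/2}+C\tau^2s^4$. Choose $\tau=(\varepsilon/s)^{1/7}/s$. $\square$

## 5 Computing the Seminorms

The algorithm maintains a cover of the eigenvalues of all $\varepsilon$-mirrors while repeatedly halving $\varepsilon$. Its main step refines one ball, with center $b$ and radius $s$, into balls of radius $\kappa s$. The number $\kappa\in(0,1)$ will be fixed in Section 5.3 in terms of $r$. Constants in Sections 5.1 and 5.2 may depend on it. Put $\rho=\kappa s/10$.

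### 5.1 Rounding

Say that a feasible $\Lambda$ *exposes* $b^*\in\mathcal F_{r-2}$ if
$$\|h(\lambda_u-b^*)\|_\Lambda<\rho\|h\|_\Lambda\qquad\text{for some }h\in\mathcal P_D .$$

**Lemma 14.** *Given a feasible $\Lambda$, one can compute a list in time $d^C\log(2/\zeta)$ such that, with probability at least $1-\zeta$, every exposed point is within $6\rho$ of the list.*

*Proof.* Put $y=(\lambda_u-b)/(2s)$, and set
$$\sigma=\sqrt{2\log\big(2(d+1)^D\big)},\qquad\beta=8\sigma(20/\kappa)^2.$$
One trial draws a standard Gaussian vector $\xi\in\mathcal F_{r-2}$ and computes a top unit eigenvector $\psi$ of $X_g$, where
$$g=\langle\xi,y\rangle-\tfrac\beta2\|y\|^2 .$$
It outputs $w=\Lambda[\psi^2\lambda_u]$.

Fix an exposed point $b^*$ and a witness $h$ with $\|h\|_\Lambda=1$. Put $y^*=(b^*-b)/(2s)$. Then $\|h(y-y^*)\|_\Lambda\le\kappa/20$, and (9) gives $\|y^*\|\le2$.

By (9), the orthonormal coordinates $y_a$ of $y$ satisfy $\sum_aX_{y_a}^2\preceq I$. Fact 18 and Markov's inequality show that the symmetric set
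$$B=\{\xi:\|X_{\langle\xi,y\rangle}\|_{\mathrm{op}}\le2\sigma\}$$
has Gaussian measure at least $1/2$. Hence $\xi-\beta y^*\in B$ with probability at least $q=\frac12e^{-2\beta^2}\ge d^{-C}$.

Up to an additive constant, $g=\langle\xi-\beta y^*,y\rangle-\frac\beta2\|y-y^*\|^2$. On the event above, the inequality $\Lambda[\psi^2g]\ge\Lambda[h^2g]$ therefore yields
$$\|\psi(y-y^*)\|_\Lambda^2\le(\kappa/20)^2+8\sigma/\beta=2(\kappa/20)^2 .$$
By Cauchy–Schwarz, $\|w-b^*\|\le2\rho$.

So the ball of radius $2\rho$ about each exposed point is hit with probability at least $q$. A maximal set of exposed points at mutual distances greater than $4\rho$ thus has at most $1/q$ members. After $\lceil q^{-1}\log(1/(q\zeta))\rceil$ trials, all of their balls have been hit with probability at least $1-\zeta$. $\square$

### 5.2 Rounding or Cutting

A pseudo-expectation need not come from a measure, and it might expose nothing. Lemma 13 lets us discard it in either case. Define
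$$P_\Lambda(v)=\Lambda_u\Big[K(u,v)^2\big(\rho^2-\|\lambda_u-\lambda_v\|^2\big)\Big].$$
This polynomial lies in $\mathcal P_{4D}$. There is a constant $A\ge3/\kappa$ such that, when $s\ge A\varepsilon$, every feasible $\Lambda$ has the following two properties.

- $\Lambda[P_\Lambda]>0$. This follows from (8) and Lemma 13.
- If $P_\Lambda(v)>0$ at a unit vector $v$, then $\Lambda$ exposes $\lambda_v$. The witness is $h=K(\cdot,v)$.

Thus the constraint $P_\Lambda\le0$ cuts off $\Lambda$, and it removes only vectors whose eigenvalues the rounding step finds.

Give $\mathcal P_{4D}$ the $L^2$ inner product of the uniform probability measure on the sphere, and let $n$ be its dimension. We run the ellipsoid method in the affine space of functionals with $\Lambda[1]=1$. By rotation invariance, every point evaluation has norm $\sqrt n$.

> **Algorithm 1: Cover$(b,s,\varepsilon)$.**
> Let $\mathcal E$ be the ball of radius $\sqrt n$ about the uniform measure. Start with an empty list, and repeat the following $\lceil d^C\log(4\|F\|/\varepsilon)\rceil$ times.
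>
> 1. Let $\Lambda$ be the center of $\mathcal E$.
> 2. If $\Lambda$ is not a feasible pseudo-expectation, find a polynomial $f$ with $\Lambda[f]>0$ of one of the forms
> $$-h^2,\qquad\|\delta_u\|^2-4\varepsilon^2,\qquad h^2(\|\lambda_u-b\|^2-4s^2).$$
> 3. Otherwise, append the output of Lemma 14 to the list and let $f=P_\Lambda$.
> 4. If $f$ is constant, stop. Otherwise replace $\mathcal E$ by the smallest ellipsoid containing $\{\Lambda'\in\mathcal E:\Lambda'[f]\le\Lambda[f]\}$.

Step 2 requires only eigendecompositions of matrices of polynomial size.

**Proposition 15.** *Let $0<\varepsilon\le2\|F\|$ and $s\ge A\varepsilon$. Suppose that every call to Lemma 14 succeeds. If $z$ is an $\varepsilon$-mirror with $\|\lambda_z-b\|\le s$, then $\lambda_z$ is within $\kappa s$ of the list returned by Cover$(b,s,\varepsilon)$.*

*Proof.* Let $Z$ be the spherical cap of radius $c\varepsilon/\|F\|$ about $z$. Every $v\in Z$ satisfies $\Delta(v)\le2\varepsilon$ and $\|\lambda_v-\lambda_z\|\le\varepsilon$. In particular, each polynomial chosen in step 2 is nonpositive on $Z$.

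Suppose that each polynomial chosen in step 3 is also nonpositive on $Z$. Then the algorithm never stops early, and all probability measures on $Z$ remain in $\mathcal E$. By Fact 19, these measures contain a ball of radius at least $(c\varepsilon/\|F\|)^{8D}/(2n)$. But each iteration multiplies the volume of $\mathcal E$ by at most $e^{-1/(2n)}$ [9]. This is a contradiction once the exponent in the iteration count is large enough.

Hence $P_\Lambda(v)>0$ for some feasible center $\Lambda$ and some $v\in Z$. This $\Lambda$ exposes $\lambda_v$. So the list contains a point within $6\rho+\varepsilon\le\kappa s$ of $\lambda_z$. $\square$

### 5.3 Descending Through the Scales

For $w\in\mathcal F_{r-2}$, let $v_w$ be a unit vector minimizing $\|G_wv\|$. Suppose that $z$ is an $a$-mirror with $\|\lambda_z-w\|\le a$. Then $\|G_wv_w\|\le\|G_wz\|\le Ca$, and Lemma 9 gives
$$\Delta(v_w)\le C_1a,\qquad\|\lambda_{v_w}-\lambda_z\|\le C_1a \tag{10}$$
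for some $C_1=C_1(r)\ge1$.

Fix $\kappa=1/(2(C_0+1)C_1)$, and take the corresponding $A$ from Section 5.2. Increase $A$ if necessary, so that $\|\lambda_u\|\le A\|F\|$ for every unit vector $u$.

> **Algorithm 2: Mirrors$(F,\eta)$.**
> Set $\varepsilon=2\|F\|$, and let $\mathcal V_\varepsilon$ consist of one arbitrary unit vector. While $\varepsilon>\eta$:
>
> 1. Halve $\varepsilon$ and put $s=2A\varepsilon$.
> 2. Run Cover$(\lambda_v,s,\varepsilon)$ for each $v\in\mathcal V_{2\varepsilon}$.
> 3. Compute $v_w$ for each returned point $w$. Discard it if $\Delta(v_w)>C_1\kappa s$.
> 4. Let $\mathcal V_\varepsilon$ be a maximal subset of the remaining vectors whose eigenvalues are at mutual distances greater than $C_0C_1\kappa s$.
>
> Return the union $\mathcal V$ of the sets $\mathcal V_\varepsilon$.

*Proof of Theorem 4.* Proposition 12, applied at scale $C_1\kappa s$, gives $|\mathcal V_\varepsilon|\le2N$ at every stage. This bounds both $|\mathcal V|$ and the running time. Divide the failure probability $\zeta$ among the polynomially many calls to Lemma 14, and assume that they all succeed.

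Every vector in $\mathcal V_\varepsilon$ has defect at most $A\varepsilon$. We claim that for each $\varepsilon$-mirror $z$, some $v\in\mathcal V_\varepsilon$ satisfies $\|\lambda_z-\lambda_v\|\le A\varepsilon$.

The claim holds initially by the choice of $A$. Suppose that it holds at scale $2\varepsilon$. Then $\lambda_z$ lies in one of the balls passed to Cover. Proposition 15 supplies a point $w$ within $\kappa s$ of $\lambda_z$. Since $\varepsilon\le\kappa s$, we may use (10) with $a=\kappa s$, so $v_w$ survives step 3. By maximality in step 4, some $v\in\mathcal V_\varepsilon$ has
$$\|\lambda_z-\lambda_v\|\le(C_0+1)C_1\kappa s=A\varepsilon .$$
This proves the claim.

Now let $u$ be any unit vector. Choose the smallest scale $\varepsilon$ used by the algorithm with $\varepsilon\ge\Delta(u)$. It exists because $\Delta(u)\le2\|F\|$, and it satisfies $\varepsilon\le2\Delta(u)+\eta$. The claim and Lemma 9(1) give a vector $v\in\mathcal V_\varepsilon$ with $\nu_v(u)\le C\varepsilon$. This is the right inequality of (1). The left inequality was noted after Lemma 9. $\square$

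## 6 From Seminorms to Bases

*Proof of Corollary 5.* For part 1, minimize each $\nu_v$ on the unit sphere of $W$. Return a minimizer with the smallest value, and apply (1).

For part 2, let $M_v$ be the matrix of $\nu_v^2$. Solve, to additive accuracy $\eta^2$, the semidefinite program
$$\min\sum_{v\in\mathcal V}\operatorname{tr}(M_vY_v)\qquad\text{subject to}\qquad Y_v\succeq0,\quad\sum_vY_v=I .$$
Given any tight frame, assign each of its vectors to its best seminorm. This produces a feasible solution. Since the weights sum to $d$, (1) shows that the optimum is at most $C(\mathrm{OPT}+d\eta^2)$.

Conversely, diagonalizing the matrices $Y_v$ produces a tight frame. By the left inequality of (1), its cost is at most $C$ times the value of the solution. $\square$

*Proof of Theorem 6.* Put $E=F-F^\circ$. Expanding in orthonormal coordinates that include $u$ gives $\|E-E\circ R_u\|\le2\|\partial_uE\|$. Thus the defects for $F$ and $F^\circ$ differ by at most $2\varepsilon$ on the unit sphere of $W$. In particular $\Delta(z_i)\le2\varepsilon$.

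By (1), some $v\in\mathcal V$ has $\nu_v(z_i)\le C\varepsilon$. Its minimizer $u\in\mathcal U$ also has $\nu_v(u)\le C\varepsilon$. Apply Lemma 9 to the pair $u,z_i$ with $b=\lambda_v$. This gives
$$\Delta(u)+\|\lambda_u-\lambda_{z_i}\|+\|\Omega F\|\le C\varepsilon,\qquad\text{where }\Omega=\ell_{z_i}\partial_u-\ell_u\partial_{z_i}.$$
By (2), both $\lambda_{z_i}-\lambda_i=Q_{z_i}\partial_{z_i}E$ and $\Omega E$ have norm at most $C\varepsilon$. The first bound in (3) follows, and so does $\|\Omega F^\circ\|\le C\varepsilon$. Now
$$\Omega F^\circ=\sum_{j\ne i}(u\cdot z_j)\,\ell_{z_i}\ell_{z_j}(\lambda_j-\lambda_i).$$
Each $\lambda_j$ is even in every hidden coordinate. The summands therefore have different parities and are orthogonal. Multiplication by a unit linear form does not decrease the norm, so the second bound in (3) follows.

For part 2, scan $\mathcal U$ in order of increasing defect, in the manner of the enumeration algorithm of [17]. Keep a vector if its inner products with all previously kept vectors have absolute value at most $1/2$. Stop after keeping $m$ vectors.

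Every $C\varepsilon$-mirror of $F$ in $W$ lies within $(C+2)\varepsilon/\mu\le1/10$ of some $\pm z_i$. Two such vectors have absolute inner product above $1/2$ exactly when they correspond to the same index. By part 1, every index occurs among the $C\varepsilon$-mirrors in $\mathcal U$. So the scan keeps exactly one of them for each index. $\square$

*Proof of Corollary 8.* Define $\widetilde F(x,y)=\frac12x^T\nabla^2F(y)\,x$ on $\mathbb R^d\times\mathbb R^d$, and let $W=\mathbb R^d\times\{0\}$. This polynomial has degree at most $r$. The same construction applied to $F^\circ$ gives
$$\widetilde F^\circ(x,y)=\tfrac12\sum_ig_i''(z_i\cdot y)(z_i\cdot x)^2 .$$
It has mirrors $(z_i,0)$ with eigenvalues $\lambda_i=g_i''(z_i\cdot y)$. For unit $u\in W$,
$$\|\partial_u(\widetilde F-\widetilde F^\circ)\|=\|\nabla\partial_u(F-F^\circ)\|\le\sqrt r\,\varepsilon .$$

Write $u_i=u\cdot z_i$. The eigenvalue of $u$ for $\widetilde F^\circ$ is $\bar\lambda=\sum_iu_i^2\lambda_i$, and
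$$\|\partial_u\widetilde F^\circ-\ell_u\bar\lambda\|^2=\tfrac12\sum_{i,j}u_i^2u_j^2\|\lambda_i-\lambda_j\|^2\ge\tfrac{\gamma^2}2\big(1-\max_iu_i^2\big)\ge\tfrac{\gamma^2}4\min_{i,\pm}|u\pm z_i|^2 .$$
By Lemma 9(1), the hypothesis of Theorem 6(2) holds with $\mu=c\gamma$. $\square$

## Appendix A: Facts About Polynomials and Matrices

**Fact 16.** *The Fischer norm is orthogonally invariant and has the following properties.*

1. *Multiplication by $\ell_u$ is adjoint to $\partial_u$. For $f\in\mathcal F_j$ and unit $u$, we have $\|\nabla f\|^2\le j\|f\|^2$ and $\|\ell_uf\|^2=\|f\|^2+\|\partial_uf\|^2$.*
2. *The norm of the multiplication map $\mathcal F_j\otimes\mathcal F_j\to\mathcal F_{2j}$ is bounded in terms of $j$ alone.*
3. *Let $x$ be a standard complex Gaussian vector, with $\mathbb E|x_i|^2=1$. For $f\in\mathcal F_j$,*
$$\mathbb E|f(x)|^2=\|f\|^2,\qquad\mathbb E(\operatorname{Re}f(x))^2=\tfrac12\big(\|f\|^2+f(0)^2\big),\qquad\mathbb E|f(x)|^4=\|f^2\|^2\le C(j)\|f\|^4 .$$

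Part 1 and the identities in part 3 are checked on monomials. Part 2 holds because multiplication of forms corresponds to symmetrization of tensors, which is an orthogonal projection.

**Fact 17.** *For positive semidefinite matrices $S,T$, the Powers–Størmer inequality [14] states that*
$$\|S^{1/2}-T^{1/2}\|_2^2\le\|S-T\|_1 .$$
*For arbitrary square matrices [4, Section X.2],*
$$\big\||S|-|T|\big\|_1\le\big(2\|S+T\|_1\|S-T\|_1\big)^{1/2}.$$

**Fact 18.** *Let $\xi$ be a standard real Gaussian vector. If $X_a$ are symmetric $n\times n$ matrices with $\sum_aX_a^2\preceq I$, then [16, Chapter 4]*
$$\mathbb E\Big\|\sum_a\xi_aX_a\Big\|_{\mathrm{op}}\le\sqrt{2\log2n}.$$
*If $B=-B$ is measurable, then $\Pr(\xi\in B+w)\ge e^{-|w|^2/2}\Pr(\xi\in B)$.*

The second statement follows by shifting the Gaussian density and using $\cosh\ge1$.

**Fact 19.** *Let $n=\dim\mathcal P_j$, and let $Z$ be a spherical cap of angular radius $a\le1$. The probability measures on $Z$, viewed as functionals on $\mathcal P_j$, contain a ball of radius $c(j)a^{2j}/(2n)$ in the affine space $\{\Lambda[1]=1\}$.*

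*Proof.* Let $f\in\mathcal P_j$ have mean zero and unit $L^2$ norm. Its oscillation on the sphere is at least $1$. On each great circle through the center $z$ of $Z$, the function $f-f(z)$ is a trigonometric polynomial of degree at most $j$. Interpolating from $2j+1$ equally spaced points of the arc inside $Z$ shows that the oscillation of $f$ on $Z$ is at least $c(j)a^{2j}$.

The convex set in question therefore has at least this width in every direction. By John's theorem, it contains an ellipsoid whose $n$-fold dilation about its center contains the set. Every semiaxis of this ellipsoid is at least $c(j)a^{2j}/(2n)$. $\square$
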